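# THE EXACT RANGE OF THE LEMMA OF HAHN FOR A CLASS OF MULTIPLE INTEGRALS

Claude

*Autonomous unpublished manuscript*

Rupp's form of the lemma of Hahn admits small perturbations which are merely continuous in the independent variable. We determine how much of this survives with $d\ge2$ independent variables, for periodic integrals $\int[f(\dot x)+\frac12|x|^2-z(t)\cdot\dot x]\,dt$. Here $f$ is smooth, has bounded second and third derivatives, and is strongly quasiconvex at zero. The minimum persists, with uniform quadratic growth, under all uniformly small loads $z$ of Dini seminorm at most $\Lambda$ when $\Lambda<R$, and this is false when $\Lambda>R$. The number $R$ is the distance to the loss of strong quasiconvexity in a Riemannian metric determined by $f''$. For nonconvex scalar problems satisfying a nonsingularity condition, arbitrarily small loads just beyond the threshold can leave no strong relative minimum at all.

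**1. Introduction.** The lemma of Hahn concerns an extremal which satisfies the strengthened classical conditions. It asserts that the neighboring extremals also minimize, all in one strong neighborhood. Rupp [17] extended it to perturbations indexed by an arbitrary metric space. He obtained a uniform growth estimate (his Theorem 3.1) and showed that on a fixed interval no derivative with respect to the independent variable is needed (his Theorem 2.2). Hestenes [9] had already applied the same indirect method to multiple integrals, so it is natural to ask whether Rupp's theorem extends to them.

It does not, and for a model class of problems we find the exact point at which it stops. A uniformly small load can move the gradient of the minimizer a finite distance by acting on many scales in succession. We prove that the least Dini seminorm needed to reach a given gradient is, in the limit of small loads, a Riemannian distance. In the example of §3 the resulting threshold is $(d-1)^{-1/2}$. The infinite value at $d=1$ corresponds to Rupp's theorem.

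Sufficiency theorems under quasiconvexity are due to Grabovsky and Mengesha [8] and Campos Cordero [4]. Zhang [18] proved the minimality of equilibria obtained from the implicit function theorem. The recent preprint [6] obtains uniqueness and regularity for small data from Gårding inequalities. Gradient estimates by Dini integrals and potentials are given by Li [13], Breit et al. [3], and, for quasiconvex integrals, De Filippis [5]. These results involve smallness conditions or unspecified constants. What is new here, to our knowledge, is an estimate with the exact constant for a nonlinear system when the Dini seminorm is not small, together with loads which attain it asymptotically.

Several ideas are borrowed. Maz'ya and McOwen [14, 15] follow gradient averages through logarithmic scales and obtain sharp estimates for linear scalar equations. Jin, Maz'ya, and Van Schaftingen [11] use slowly varying linear functions to produce unbounded gradients with continuous coefficients. Our use of BMO interpolation follows Kristensen and Taheri [12]; see also Irving [10]. Preventing attainment by a lower order term is a classical device, used for multiple integrals by Ball and Murat [2].

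We now describe the problem. Let $Q=[-\frac12,\frac12]^d$. A function of $t\in E^d$ is *periodic* if it has period one in each variable. The class $\mathfrak A$ consists of the periodic functions $x(t)$ of class $W^{1,2}$ with values in $E^n$. We write $\dot x$ or $Dx$ for the $n\times d$ matrix of derivatives, and take divergences by rows. Throughout, $f$ is a $C^\infty$ function of an $n\times d$ matrix, with bounded second and third derivatives. A *load* is a continuous periodic matrix field $z(t)$, and

$$I_z(x)=\int_Q\big[f(\dot x)+\tfrac12|x|^2-z\cdot\dot x\big]\,dt .$$

A *$z$-extremal* is a weak solution in $\mathfrak A$ of

$$\operatorname{div}\,(f'(\dot x)-z)=x. \tag{1.1}$$

Put $E(A,\Pi)=f(A+\Pi)-f(A)-f'(A)\cdot\Pi$. For a $z$-extremal $x$ and any $\eta\in\mathfrak A$,

$$I_z(x+\eta)-I_z(x)=\int_Q\big[E(\dot x,\dot\eta)+\tfrac12|\eta|^2\big]\,dt. \tag{1.2}$$

A *strong relative minimum* is a $y\in\mathfrak A$ such that $I_z(y+\eta)\ge I_z(y)$ for all uniformly small periodic Lipschitz $\eta$.

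The mean of $P$ over a set $B$ is $\langle P\rangle_B$. The ball of radius $r$ about $t$ is $B_r(t)$, with $B_r=B_r(0)$, and $S$ is the unit sphere. Set

$$\operatorname{osc}(P,B)=\big\langle|P-\langle P\rangle_B|^2\big\rangle_B^{1/2},$$

$$\|P\|_*=\sup_{t,r}\operatorname{osc}(P,B_r(t)),\qquad [P]=\sup_t\int_0^1\operatorname{osc}(P,B_r(t))\,\frac{dr}r .$$

These are the BMO seminorm and the *Dini seminorm*. For $t\ne0$ put $\theta=t/|t|$ and $\Theta=\theta\otimes\theta$. We fix a smooth radial function $\chi$, compactly supported in $B_1$ and equal to one near $\overline{B}_{1/2}$, and put $\chi_r(t)=\chi(t/r)$. The letter $C$ denotes constants which may change from line to line. Standard facts on linear elliptic systems are taken from [7, 16].

**2. Three theorems.** For $0\le\Lambda\le\infty$ consider the following statement.

> $H(\Lambda)$: There are positive $\varepsilon,\delta,\tau$ such that every load with $\|z\|_\infty<\delta$ and $[z]\le\Lambda$ has a $z$-extremal $x_z$ with $\|x_z\|_\infty<\varepsilon$ and
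> $$I_z(x)\ge I_z(x_z)+\tau\int_Q|\dot x-\dot x_z|^2\,dt \tag{2.1}$$
> for all $x\in\mathfrak A$ with $\|x\|_\infty<\varepsilon$.

The Weierstrass condition is measured by

$$\mu(A)=\inf\Big\{\int_QE(A,\dot\eta)\,dt\Big/\int_Q|\dot\eta|^2\,dt\ :\ \eta\in\mathfrak A\text{ nonconstant}\Big\}.$$

The function $\mu$ is bounded. It is Lipschitz because $|E(A,\Pi)-E(B,\Pi)|\le C|A-B||\Pi|^2$. The inequality $\mu(A)>0$ is strong quasiconvexity at $A$. As is well known,

$$f''(A)\Pi\cdot\Pi\ge2\mu(A)|\Pi|^2\quad\text{for }\Pi\text{ of rank one}, \tag{2.2}$$

$$\mu(A)=\inf_{\Pi\ne0}E(A,\Pi)/|\Pi|^2\quad\text{if }n=1\text{ or }d=1. \tag{2.3}$$

We also use the following localization.

(2.4) *If $\int[E(A,\dot\eta)+\frac12|\eta|^2]\ge\tau\int|\dot\eta|^2$ for all uniformly small Lipschitz $\eta$ supported in some fixed ball, then $\mu(A)\ge\tau$.*

To see this, take $\eta=\varphi(t)\zeta(qt)/q$ with $\zeta$ smooth and periodic. Let $q\to\infty$, and then let the cutoff $\varphi$ increase to the characteristic function of the ball.

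Suppose $d=1$ and $\mu(0)>0$. Then [17, Theorem 2.2] applies at $x=0$, $z=0$, with the uniform metric on loads. The extremals found there have $\dot x_z\to0$ uniformly, so (1.2) and (2.3) give (2.1). Thus $H(\infty)$ is the form which Rupp's conclusion takes for these integrals.

From now on $d\ge2$ and $\mu(0)>0$. Let $\mathfrak U$ be the component of $\{\mu>0\}$ containing $0$. When $\mu(A)>0$, the operator $\mathcal L_Aw=\operatorname{div}(f''(A)\dot w)$ has a symmetric fundamental matrix $\Gamma_A$. Its first derivatives are odd and homogeneous of degree $1-d$. Away from the origin they are smooth in $t$ and in the coefficients $f''(A)$. Define operators on matrices by

$$(K_A(t)Z)^i_\alpha=\partial_\alpha\partial_\beta\Gamma_A^{ij}(t)\,Z^j_\beta,\qquad k_A(\theta)=|S|\,K_A(\theta),\qquad M_A=\langle k_A^2\rangle_S ,$$

where repeated indices are summed. The operator $k_A(\theta)$ is symmetric and even in $\theta$. Its mean over $S$ is zero, by the divergence theorem on an annulus.

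Lemma 2.1 shows that $M_A$ is positive definite. We give $\mathfrak U$ the Riemannian metric

$$|V|_A^2=V\cdot M_A^{-1}V .$$

Let $\ell(A)$ be the distance from $0$ to $A$ within $\mathfrak U$, and put

$$R=\sup\big\{\lambda\ge0:\ \inf_{\ell(A)\le\lambda}\mu(A)>0\big\}.$$

LEMMA 2.1. *The operators $M_A$ are positive definite, and $|V|_A\le C|V|$ with $C$ independent of $A$. Where $f''(A)$ is uniformly positive on matrices of rank one, $M_A$ is bounded and Lipschitz in $A$. Moreover $R>0$, and $\{\ell\le\lambda\}$ is compact for $\lambda<R$.*

THEOREM 2.1. *Let $d\ge2$ and $\mu(0)>0$. Then $H(\Lambda)$ is true for $\Lambda<R$ and false for $\Lambda>R$. The unrestricted statement $H(\infty)$ is true if and only if $\mu$ has a positive lower bound on the space of all matrices.*

The finite borderline case $\Lambda=R$ is not decided here. Theorem 2.1 rests on an exact description of the gradients which small loads can produce.

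THEOREM 2.2. *Let $d\ge2$ and $\mu(0)>0$.*

(i) *Given $\Lambda<R$, there are positive $\delta,\tau,C$ such that for $\|z\|_\infty<\delta$ and $[z]\le\Lambda$ the integral $I_z$ has a unique minimizer $x_z$ in $\mathfrak A$. It is Lipschitz and satisfies (2.1) for all $x\in\mathfrak A$. Almost everywhere $\dot x_z\in\mathfrak U$ and*

$$\ell(\dot x_z(t))\le[z]+C\|z\|_\infty^{1/(2d)}. \tag{2.5}$$

(ii) *Given $A^*\in\mathfrak U$, $\Lambda>\ell(A^*)$, and $\delta>0$, there is a smooth load with $\|z\|_\infty<\delta$ and $[z]<\Lambda$ for which $I_z$ has a unique minimizer $x_z$ in $\mathfrak A$, with $\|x_z\|_\infty<\delta$ and $\dot x_z=A^*$ on a ball.*

For a general $f$, what is shown to fail beyond $R$ is the uniform growth (2.1). In the nonconvex scalar case existence fails as well.

THEOREM 2.3. *Let $n=1$, $d\ge2$, $\mu(0)>0$, and suppose that $f$ is not convex. There is a finite $R^*$ with the following property. For every $\Lambda>R^*$ and $\delta>0$ there is a Lipschitz load with $\|z\|_\infty<\delta$ and $[z]<\Lambda$ for which $I_z$ has no strong relative minimum anywhere in $\mathfrak A$. If $f''$ is uniformly positive definite on $\mathfrak U$, one may take $R^*=R$.*

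These theorems are proved in §7 from the results of §§4–6. The proofs of Lemmas 2.1, 5.1, 5.2, 6.1, and 6.2 are deferred to §8.

**3. Corollaries.** We continue to assume $d\ge2$ and $\mu(0)>0$.

COROLLARY 3.1. *If $f$ fails to be strongly quasiconvex at one matrix, however far from zero, then $H(\Lambda)$ is false for some finite $\Lambda$.*

Indeed, follow the segment from $0$ toward that matrix until $\mu$ first vanishes. This path has finite length by Lemma 2.1, so $R<\infty$.

COROLLARY 3.2. *If $f(A)=\frac12|A|^2$ on $\mathfrak U$, then*

$$R=\frac{\operatorname{dist}(0,\partial\mathfrak U)}{\sqrt{d-1}},$$

*where the distance is Euclidean.*

Here $k_A(\theta)Z=Z-d\,Z\Theta$. Since $\langle|Z\theta|^2\rangle_S=|Z|^2/d$, we find $Z\cdot M_AZ=(d-1)|Z|^2$, and the formula follows.

For an example, let $n=1$. Choose a smooth function $F$ with

$$F(s)=\tfrac12s^2\ \text{ outside }(2,4),\qquad F(s)\ge s-\tfrac12,\qquad F(3)=\tfrac52 ,$$

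and put $f(p)=F(p_1)+\frac12(p_2^2+\cdots+p_d^2)$. The tangent to $F$ at a point $p_1<1$ lies strictly below the line $s-\frac12$ for $s\ge1$. The tangent at $1$ touches $F$ again at $3$. Hence $\mathfrak U=\{p_1<1\}$ by (2.3), and

$$R^*=R=(d-1)^{-1/2}.$$

Below this bound on the Dini seminorm, all sufficiently small loads have a unique minimizer. Above it, there are arbitrarily small loads with no strong relative minimum. Yet $E(A,\Pi)\ge c|\Pi|^2$ for some $c>0$, all $A$ near zero, and all $\Pi$, so the pointwise Weierstrass condition of [17] holds.

**4. The Weierstrass condition along a field of small oscillation.** The gradients of our extremals are not uniformly close to a constant. We therefore need an inequality which uses only their BMO seminorm. It is of Gårding type, like those studied in [6], and we claim no priority for it. The proof uses the Lipschitz truncation of Acerbi and Fusco [1].

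THEOREM 4.1. *If $P$ is a bounded measurable periodic matrix field with $\|P\|_*\le\gamma$, where $0<\gamma\le1/16$, then for all $\eta\in\mathfrak A$,*

$$\int_QE(P,\dot\eta)\,dt\ge\int_Q\big[\mu(P)-C|\log\gamma|^{-1/2}\big]|\dot\eta|^2\,dt .$$

*The constant depends only on $f,n,d$.*

Put $W(A,\Pi)=E(A,\Pi)-\mu(A)|\Pi|^2$. Then $W(A,0)=0$, and $\int_QW(A,\dot\psi)\ge0$ for every constant $A$ and every $\psi\in\mathfrak A$. Also

$$\begin{aligned}|W(A,\Pi)-W(B,\Pi)|&\le C|A-B||\Pi|^2,\\ |W(A,\Pi)-W(A,\Pi')|&\le C(|\Pi|+|\Pi'|)|\Pi-\Pi'|.\end{aligned}\tag{4.1}$$

Measures of periodic sets, and integrals over them, are taken within $Q$. We first show that if a periodic $\psi$ has Lipschitz constant $\lambda$ and vanishes outside a periodic open set $O$, then

$$\int_QW(P,\dot\psi)\ge-C\sqrt\gamma\,\lambda^2|O|. \tag{4.2}$$

If $O=E^d$, compare $P$ with $\langle P\rangle_Q$ by (4.1). Otherwise let $\rho(t)$ be the distance to the complement of $O$. Let $\tilde P(t)$ be the mollification of $P$ at $t$ with radius $\rho(t)/2$. Then

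$$|\psi|\le\lambda\rho,\qquad|D\tilde P|\le C\gamma/\rho,\qquad\int_O|P-\tilde P|\le C\gamma|O| .$$

The last inequality follows by summing over Whitney cubes, on each of which $\tilde P$ is within $C\gamma$ of the mean of $P$.

Divide the space of matrices into cubes of side $h=\sqrt\gamma$ with centers $A_j$. Let $O_j$ be the part of $O$ where $\tilde P$ lies in the concentric cube of side $h(1-h)$. By averaging over translations of the grid, we may arrange that $|O\setminus\bigcup O_j|\le Ch|O|$. Choose cutoffs $\varphi_j$ supported in the large cubes and equal to one on the small cubes, with $|D\varphi_j|\le Ch^{-2}$.

The functions $\psi_j=\varphi_j(\tilde P)\psi$, extended by zero, are periodic and Lipschitz, with $|\dot\psi_j|\le\lambda+Ch^{-2}\gamma\lambda\le C\lambda$. They are nonzero on disjoint sets, and $\dot\psi_j=\dot\psi$ almost everywhere on $O_j$. Consequently

$$0\le\sum_j\int_QW(A_j,\dot\psi_j)\le\sum_j\int_{O_j}W(A_j,\dot\psi)+Ch\lambda^2|O|\le\int_QW(P,\dot\psi)+Ch\lambda^2|O|,$$

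which is (4.2).

By density we may now suppose $\eta$ smooth and nonconstant. Let $O(\lambda)$ be the set where the maximal function of $|\dot\eta|$ exceeds $\lambda$. Off this set $\eta$ has Lipschitz constant $C\lambda$. It therefore agrees there with a periodic function $\eta_\lambda$ which has Lipschitz constant $C\lambda$ everywhere. We take $\eta_\lambda=0$ if $O(\lambda)=E^d$.

Put $N=\gamma^{-1/4}$ and $\lambda_q=uN^q$ for integers $q$. The maximal theorem gives $\int_0^\infty\lambda|O(\lambda)|\,d\lambda\le C\|\dot\eta\|_2^2$. Averaging with respect to $du/u$, we find $u\in[1,N]$ such that

$$\Sigma:=\sum_q\lambda_q^2|O(\lambda_q)|\le C\|\dot\eta\|_2^2/\log N .$$

The function $\psi_q=\eta_{\lambda_{q+1}}-\eta_{\lambda_q}$ vanishes off $O(\lambda_q)$ and has Lipschitz constant $C\lambda_{q+1}$. The sets $G_q=O(\lambda_q)\setminus O(\lambda_{q+1})$ partition $Q$, and $|\dot\psi_q-\dot\eta|\le C\lambda_q$ almost everywhere on $G_q$. By (4.1) and (4.2),

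$$-C\sqrt\gamma N^2\lambda_q^2|O(\lambda_q)|\le\int_{G_q}\big[W(P,\dot\eta)+C\lambda_q(|\dot\eta|+\lambda_q)\big]+C\lambda_{q+1}^2|O(\lambda_{q+1})| .$$

Since $\sqrt\gamma N^2=1$, summation gives $\int_QW(P,\dot\eta)\ge-C(\Sigma+\Sigma^{1/2}\|\dot\eta\|_2)$. The bound on $\Sigma$ completes the proof.

**5. The extremal family below the threshold.** Two lemmas are needed.

LEMMA 5.1. *For a ball or cube $B$ and $p\ge2$,*

$$\big\langle|P-\langle P\rangle_B|^p\big\rangle_B\le C_p\|P\|_*^{p-2}\operatorname{osc}(P,B)^2 .$$

LEMMA 5.2. *Let $\mu(A)\ge c>0$, and let $x,F$ be smooth with $\mathcal L_Ax=\operatorname{div}F$. For $0<s<r$,*

$$\Big|\langle\dot x\rangle_{B_s}-\langle\dot x\rangle_{B_r}-\int_s^r\langle k_A(\theta)F\rangle_{B_\rho}\frac{d\rho}\rho\Big|\le C\sum_{\rho=s,r}\big[\operatorname{osc}(\dot x,B_\rho)+\langle|F|\rangle_{B_\rho}\big],$$

*where $C$ depends only on $c,f,n,d$.*

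The reason for our choice of metric is the inequality

$$\big|\langle k_A(\theta)F\rangle_{B_\rho}\big|_A\le\operatorname{osc}(F,B_\rho). \tag{5.1}$$

To prove it, subtract from $F$ its mean, which does not change the left side. Then use $Z\cdot\langle k_AF\rangle=\langle k_AZ\cdot F\rangle\le(Z\cdot M_AZ)^{1/2}\langle|F|^2\rangle^{1/2}$ for every $Z$.

THEOREM 5.1. *Given $0<c\le\mu(0)$, there are positive $\gamma,\delta_0,C$ with the following property. Let $z$ be a smooth load with $\|z\|_\infty\le\delta$, where $0<\delta\le\delta_0$, and put $h=\delta^{1/(2d)}$. If a smooth $z$-extremal $x$ satisfies*

$$\mu(\dot x(t))\ge c\ \text{ for all }t,\qquad\|\dot x\|_*\le\gamma, \tag{5.2}$$

*then*

$$I_z(x+\eta)-I_z(x)\ge\tfrac12\int_Q\big(c|\dot\eta|^2+|\eta|^2\big)\quad(\eta\in\mathfrak A), \tag{5.3}$$

$$\|x\|_\infty+\|\dot x\|_*\le Ch^2, \tag{5.4}$$

$$\dot x(t)\in\mathfrak U,\qquad\ell(\dot x(t))\le[z]+Ch(1+[z]). \tag{5.5}$$

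*Moreover a Hölder norm of $\dot x$, with fixed exponent, is at most $C(1+\|z\|_{C^1})$.*

For small $\gamma$, (5.3) follows from (1.2) and Theorem 4.1. Write $P=\dot x$. Take $\eta=-x$ in (5.3), and note that $I_z(x)\ge I_z(0)-\delta\|P\|_2$ because $\mu(0)>0$. This gives $\|P\|_2\le C\delta$. By Lemma 5.1 on $Q$, $\|P\|_{2d}\le Ch^2$.

The mean of $x$ is zero by (1.1), so $\|x\|_{C^{0,1/2}}\le Ch^2$. Let $\Delta^{-1}$ be the inverse Laplacian on periodic functions of mean zero, and put $a=z+D\Delta^{-1}x$. Then

$$\operatorname{div}(f'(P)-a)=0,\qquad\|a-z\|_{C^1}\le Ch^2 .$$

For any matrix $A$ this equation may be written

$$\mathcal L_Ax=\operatorname{div}(a-N_A(P)),\qquad N_A(P)=f'(P)-f'(A)-f''(A)(P-A). \tag{5.6}$$

Take an arbitrary point as origin, and set

$$A(r)=\langle P\rangle_{B_r},\qquad e(r)=\operatorname{osc}(P,B_r),\qquad\omega(r)=\operatorname{osc}(a,B_r).$$

Since $\mu$ is Lipschitz, $\mu(A(r))\ge c/2$ for small $\gamma$. Let $w$ solve $\mathcal L_{A(r)}w=0$ in $B_r$ with the boundary values of $x$. We have $|N_A(P)|\le C|P-A|^2$, so the energy inequality and Lemma 5.1 give

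$$\langle|P-\dot w|^2\rangle_{B_r}^{1/2}\le C(\omega(r)+\gamma e(r)).$$

The interior estimate for $w$ then yields

$$e(\nu r)\le C\nu e(r)+C\nu^{-d/2}(\omega(r)+\gamma e(r)),\qquad0<\nu\le\tfrac14 .$$

We fix $\nu$, and then $\gamma$, so that

$$e(\nu r)\le\tfrac12e(r)+C\omega(r). \tag{5.7}$$

Now $e(r)\le C\delta$ for $r\ge\nu$, and $\omega\le Ch^2$. Iterating (5.7) proves (5.4). Iterating it with $\omega(r)\le C(1+\|z\|_{C^1})r$ gives the Hölder bound, by Campanato's criterion. Integrating it gives

$$\int_0^1e(r)\frac{dr}r\le C(h^2+[z]), \tag{5.8}$$

the integral being finite because $P$ is smooth.

It remains to prove (5.5). Put $r_0=1$ and $A_j=A(r_j)$. Let $r_{j+1}$ be the largest $\rho\in(0,r_j)$ with $|A(\rho)-A_j|=h$, as long as there is one. Since $A(\rho)$ is continuous and tends to $P(0)$, the process stops at some index $J$, and $|P(0)-A_J|\le h$.

Let $r_{j+1}\le\rho\le r_j$ and $F=a-N_{A_j}(P)$. Then $\langle|F|\rangle_{B_\rho}\le Ch^2$. Since $k_{A_j}$ has mean zero,

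$$\begin{aligned}\big|\langle k_{A_j}N_{A_j}(P)\rangle_{B_\rho}\big|&\le C\big\langle|N_{A_j}(P)-N_{A_j}(A(\rho))|\big\rangle_{B_\rho}\\&\le C\big(h\,e(\rho)+e(\rho)^2\big)\le Ch\,e(\rho).\end{aligned}$$

Lemma 5.2, (5.1), and (5.6) therefore give

$$|A_{j+1}-A_j|_{A_j}\le\int_{r_{j+1}}^{r_j}\big[\omega(\rho)+Ch\,e(\rho)\big]\frac{d\rho}\rho+Ch^2 .$$

The left side is at least $h/C$, so the last term can be absorbed at the cost of a factor $1+Ch$. Summing and using (5.8), we obtain

$$\sum_{j<J}|A_{j+1}-A_j|_{A_j}\le[z]+Ch(1+[z]).$$

Consider the polygon with vertices $0,A_0,\dots,A_J,P(0)$. Its sides have Euclidean length at most $Ch$. For small $\delta_0$ it lies in $\{\mu\ge c/4\}$, and hence in $\mathfrak U$. By Lemma 2.1 the side from $A_j$ to $A_{j+1}$ has Riemannian length at most $(1+Ch)|A_{j+1}-A_j|_{A_j}$. The first and last sides contribute at most $Ch$. This proves (5.5).

THEOREM 5.2. *Suppose that $\Lambda<R$, or that $\Lambda=\infty$ and $\inf\mu>0$. There is $c>0$ such that every sufficiently small load with $[z]\le\Lambda$ has an extremal satisfying (5.3) and $\|x\|_\infty\le C\|z\|_\infty^{1/d}$. In the first case it also satisfies (2.5) and is Lipschitz.*

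In the first case choose $\Lambda<\Lambda'<R$ and $c>0$ with $\mu\ge2c$ on $\{\ell\le\Lambda'\}$. In the second case put $2c=\inf\mu$.

Suppose first that $z$ is smooth. Consider the set of $s\in[0,1]$ for which there is a smooth $sz$-extremal satisfying (5.2). It contains $0$. It is closed, because the Hölder bound gives a limiting extremal with Hölder gradient, and this is smooth by (2.2) and Schauder theory.

The set is also open. If $\|z\|_\infty$ is small enough, depending only on $f$ and $\Lambda$, then (5.4) and (5.5) improve (5.2) to $\mu(\dot x)\ge2c$ and $\|\dot x\|_*\le\gamma/2$. The second variation is coercive by (5.3). Hence $\eta\mapsto\operatorname{div}(f''(\dot x)\dot\eta)-\eta$ is invertible from periodic $C^{2,1/2}$ to $C^{0,1/2}$, and the implicit function theorem applies. Thus the set contains $1$.

For a continuous load, take mollifications $z_q\to z$. Mollification increases neither $\|z\|_\infty$ nor $[z]$. Adding the inequalities (5.3) for the corresponding extremals gives $c\|\dot x_q-\dot x_p\|_2\le\|z_q-z_p\|_2$. The $x_q$ have mean zero, so they converge in $W^{1,2}$ to a $z$-extremal. The estimates pass to the limit. For (2.5) and the Lipschitz bound we use the compactness assertion of Lemma 2.1.

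**6. Extremals with a prescribed gradient.** We now construct loads for which (5.1) is nearly an equality on the relevant scales. For a matrix field $T$ define

$$(\mathcal DT)^i_\alpha=\frac1{d-1}\,\partial_\beta\big(T^i_\alpha t^\beta-T^i_\beta t^\alpha\big).$$

By antisymmetry $\operatorname{div}\mathcal DT=0$. Carrying out the differentiation gives

$$\mathcal DT=T+\frac1{d-1}\big(t^\beta\partial_\beta T-(\operatorname{div}T)\otimes t\big). \tag{6.1}$$

LEMMA 6.1. *Let $A\in\mathfrak U$, let $b(\theta)$ be a smooth even matrix field, and put $V=\langle k_Ab\rangle_S$. There is an odd function $v(t)$, homogeneous of degree one and smooth for $t\ne0$, such that*

$$\mathcal L_A(v-Vt\log|t|)=\operatorname{div}b\qquad(t\ne0).$$

*It is linear in $b$, and depends smoothly on any parameter on which $A$ and $b$ depend smoothly.*

LEMMA 6.2. *Let $b(s,\theta)$ be of class $C^1$ and vanish unless $0<s<1$. For $0<\kappa\le1/8$ put $s(t)=\kappa\log(\kappa/|t|)$. Let $a$ be the periodic field equal to $\kappa b(s(t),\theta)$ on $Q$. Then*

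$$[a]\le\int_0^1\langle|b(s,\cdot)|^2\rangle_S^{1/2}\,ds+C\kappa,$$

*where $C$ depends only on $d$ and a bound for the $C^1$ norm of $b$.*

THEOREM 6.1. *Let $A^*\in\mathfrak U$ and $\lambda>\ell(A^*)$. For all small $\kappa>0$ there are smooth periodic $x$ and $a$ with $\operatorname{div}(f'(\dot x)-a)=0$ and the following properties.*

(i) *The function $x$ is odd. Both $x$ and $a$ vanish on $Q\setminus B_\kappa$. Near the origin $x=A^*t$ and $a=0$.*

(ii) *The values of $\dot x$ lie in a compact subset of $\mathfrak U$ independent of $\kappa$.*

(iii) *$\|x\|_\infty+\|a\|_\infty+\|\dot x\|_*\le C\kappa$ and $[a]<\lambda$, with $C$ independent of $\kappa$.*

Choose a smooth path $A(s)$ in $\mathfrak U$ of length less than $\lambda$, equal to $0$ for $s\le0$ and to $A^*$ for $s\ge1$. Put

$$V=A'(s),\qquad H=f''(A(s)),\qquad b(s,\theta)=k_A(\theta)M_A^{-1}V .$$

Then

$$\langle k_Ab\rangle_S=V,\qquad\langle|b|^2\rangle_S^{1/2}=|V|_A. \tag{6.2}$$

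Let $v(s,t)$ be given by Lemma 6.1, and let $\dot v$ be its derivative in $t$ with $s$ fixed. Define

$$T_1(s,\theta)=H(\dot v-V\Theta)-b+\frac1{d-1}(HV)(I-\Theta).$$

For fixed $s$ this field has no divergence in $t\ne0$. Indeed, by Lemma 6.1 the divergence of $H(\dot v-V\Theta)-b$ is $(HV)\theta/|t|$. The last term cancels this, since $\operatorname{div}\Theta=(d-1)\theta/|t|$.

Now substitute $s=\kappa\log(\kappa/|t|)$ and set

$$x=A(s)t+\kappa v(s,t),\qquad T=f'(A(s))+\kappa T_1(s,\theta),\qquad a=f'(\dot x)-\mathcal DT .$$

The equation $\operatorname{div}(f'(\dot x)-a)=0$ holds exactly. Since $V,b,v,T_1$ vanish unless $0<s<1$, assertion (i) holds, and $x,a$ extend smoothly and periodically from $Q$. The chain rule and (6.1) give

$$\dot x=A+\kappa(\dot v-V\Theta)-\kappa^2\,\frac{v_s\otimes\theta}{|t|},\qquad\mathcal DT=T-\frac\kappa{d-1}T_s(I-\Theta).$$

Here $T_s=HV+\kappa\,\partial_sT_1$. Expanding $f'(\dot x)$ about $A$, we obtain

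$$a=\kappa\,b(s,\theta)+\kappa^2b_2(s,\theta,\kappa),$$

where $b_2$ is bounded in $C^1$ uniformly in $\kappa$ and vanishes unless $0<s<1$. By (6.2) and Lemma 6.2, $[a]$ is at most the length of the path plus $C\kappa$.

Finally $\dot x=A(s)+O(\kappa)$, which gives (ii). The periodic extension of $A(s(t))$ is a function of $\log\operatorname{dist}(t,\mathbb Z^d)$ with Lipschitz constant $C\kappa$. This logarithm has bounded mean oscillation, so $\|\dot x\|_*\le C\kappa$. The remaining bounds are immediate from the formulas.

**7. The proofs of Theorems 2.1, 2.2, and 2.3.** Theorem 5.2 contains Theorem 2.2(i) and the affirmative parts of Theorem 2.1.

To prove Theorem 2.2(ii), apply Theorem 6.1 with $\ell(A^*)<\lambda<\Lambda$. The odd function $x$ has mean zero, and it is an extremal for the load

$$z=a-D\Delta^{-1}x. \tag{7.1}$$

Since $\|D\Delta^{-1}x\|_{C^{0,1/2}}\le C\|x\|_\infty$, we have $\|z\|_\infty\le C\kappa$ and $[z]\le\lambda+C\kappa$. The function $\mu(\dot x)$ has a positive lower bound independent of $\kappa$, while $\|\dot x\|_*\to0$. By Theorem 4.1 and (1.2), $x$ is the unique minimizer for small $\kappa$.

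Now suppose that $H(\Lambda)$ holds with constants $\varepsilon,\delta,\tau$, and let $\ell(A^*)<\Lambda$. Choose a load by Theorem 2.2(ii), with $\min(\varepsilon,\delta)$ in place of $\delta$. The extremal in (2.1) must be the unique minimizer, whose gradient is $A^*$ on a ball. By (1.2) and (2.4), $\mu(A^*)\ge\tau$. Hence $\Lambda\le R$. If $\Lambda=\infty$, then $\mu\ge\tau$ throughout $\mathfrak U$, so $\mathfrak U$ has no boundary and is the whole space. This completes the proof of Theorem 2.1.

We turn to Theorem 2.3. Let $f^{**}$ be the convex envelope of $f$, which is finite because $\mu(0)>0$. It inherits from $f$ the inequality $f(A+\Pi)+f(A-\Pi)-2f(A)\le C|\Pi|^2$, as one sees by translating convex combinations. It therefore has a Lipschitz gradient $g$. By (2.3),

$$\mu(A)\ge0\quad\text{implies}\quad f^{**}(A)=f(A),\quad g(A)=f'(A). \tag{7.2}$$

Let $A^*\in\mathfrak U$ and $\lambda>\ell(A^*)$, and let $A^\circ$ satisfy $f^{**}(A^\circ)<f(A^\circ)$. Take $x,a$ from Theorem 6.1, and choose $r_0<\kappa$ so that $x=A^*t$ and $a=0$ on $B_{r_0}$. For a large integer $J$ put

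$$r_j=2^{-j}r_0,\qquad A_j=A^*+\frac jJ(A^\circ-A^*).$$

Inside $B_{r_0}$ and its periodic translates, redefine $x$ and $a$ by

$$x=A^*t+\sum_{j<J}\chi_{r_j}(A_{j+1}-A_j)t,$$

$$a=g(\dot x)-g(A^*)-\sum_{j<J}\mathcal D\big[\chi_{r_j}\big(g(A_{j+1})-g(A_j)\big)\big].$$

By (7.2) the old and new definitions fit together, and $\operatorname{div}(g(\dot x)-a)=0$ everywhere. The function $x$ is still odd, $\|x\|_\infty\le C\kappa$, and now $\dot x=A^\circ$ on $B_{r_J}$.

By (6.1), $\mathcal D$ leaves locally constant fields unchanged. The new part of $a$ is therefore a sum of fields $a_j$ supported in the disjoint annuli $r_{j+1}<|t|<r_j$, with

$$|a_j|+r_j|Da_j|\le C|A^\circ-A^*|/J .$$

On a ball of radius $r\le1$, the oscillation of $a_j$ is at most $CJ^{-1}|A^\circ-A^*|\min\{r/r_j,(r_j/r)^{d/2}\}$. Thus the Lipschitz load (7.1) satisfies

$$\|z\|_\infty\le C(\kappa+J^{-1}),\qquad[z]\le\lambda+C_1|A^\circ-A^*|+C\kappa,$$

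where $C_1$ depends only on $f$ and $d$. Let $I_z^{**}$ be the integral obtained by replacing $f$ with $f^{**}$. It is strictly convex because of the term $\frac12|x|^2$, so $x$ is its only extremal.

Suppose that $y$ is a strong relative minimum of $I_z$. Then $y$ is a $z$-extremal. At a Lebesgue point $t_0$ of $\dot y$, insert $\eta=r\zeta((t-t_0)/r)$ in (1.2), with $\zeta$ Lipschitz and supported in $B_1$. Dividing by $r^d$ and letting $r\to0$ gives $\int E(\dot y(t_0),\dot\zeta)\ge0$. So $\mu(\dot y)\ge0$ almost everywhere, by (2.4). By (7.2), $y$ is an extremal of $I_z^{**}$, and hence $y=x$. But then $\mu(A^\circ)\ge0$, contrary to (7.2).

The first assertion of Theorem 2.3 therefore holds with

$$R^*=\inf\{\ell(A^*)+C_1|A^\circ-A^*|\ :\ A^*\in\mathfrak U,\ f^{**}(A^\circ)<f(A^\circ)\}.$$

This number is finite, and it is at least $R$ by Theorem 2.1.

Suppose finally that $f''$ is uniformly positive definite on $\mathfrak U$, and let $\lambda>R$. There are matrices with $\ell\le\lambda$ on which $\mu$ tends to zero. By Lemma 2.1 the metric on $\mathfrak U$ is comparable with the Euclidean one, so these matrices have a limit point $\bar A$. We have $\mu(\bar A)=0$ and $f''(\bar A)>0$.

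The quotient $E(\bar A,\Pi)/|\Pi|^2$ has a positive lower limit as $\Pi\to0$, and a lower limit at least $\mu(0)$ as $|\Pi|\to\infty$. By (2.3) it is nonnegative and vanishes at some $\Pi\ne0$. The tangent plane at $\bar A$ thus supports $f$ and touches it again at $\bar A+\Pi$. Along the intervening segment $f^{**}$ coincides with this plane. Since $f''(\bar A)>0$, it follows that $f^{**}<f$ at $\bar A+s\Pi$ for all small $s>0$. Hence $R^*\le\lambda$, and so $R^*=R$.

**8. Auxiliary lemmas.** Five statements remain to be proved.

*Proof of Lemma 2.1.* Given $Z$, put $w^i=\partial_\beta\Gamma_A^{ij}Z^j_\beta$ and $\phi=\chi Zt$. Then $\dot w=K_AZ$ for $t\ne0$, and

$$\int w\cdot\mathcal L_A\phi\,dt=-Z\cdot\dot\phi(0)=-|Z|^2 .$$

The function $\mathcal L_A\phi$ is supported in $\frac12\le|t|\le1$ and is bounded by $C|Z|$, independently of $A$. By homogeneity $(1-d)w=\dot w\,t$. Hence $|Z|\le C\langle|k_AZ|^2\rangle_S^{1/2}$, which is the first assertion.

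The second holds because $M_A$ is a smooth function of $f''(A)$, the latter is Lipschitz in $A$, and the forms in question lie in a compact convex set of elliptic forms. By (2.2), the metric is thus comparable with the Euclidean one wherever $\mu\ge c>0$. Applied near $0$, this gives $R>0$.

If $\lambda<\lambda'<R$, each point of $\{\ell\le\lambda\}$ is joined to $0$ by a path of length less than $\lambda'$. On all these paths $\mu$ has a common positive lower bound. The set is therefore bounded, and its limit points lie in $\mathfrak U$. It is closed because $\ell$ is continuous there.

*Proof of Lemma 5.1.* This is a standard consequence of the John–Nirenberg inequality. Let $B$ be a cube and $\langle P\rangle_B=0$. Make the Calderón–Zygmund decomposition of $|P|$ at height $\lambda=C\|P\|_*$. Off the selected cubes, $|P|^p\le\lambda^{p-2}|P|^2$. Their total measure is at most $\lambda^{-2}\int_B|P|^2$, and on each the mean of $|P|^p$ is at most $C_p\lambda^p$. Adding gives the result. A bi-Lipschitz change of variables gives it for balls.

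*Proof of Lemma 5.2.* Put $y=x-\langle x\rangle_{B_r}-\langle\dot x\rangle_{B_r}t$. Then $\mathcal L_A(\chi_ry)=\operatorname{div}(\chi_rF)+G$, where $G$ is supported in $r/2\le|t|\le r$ and

$$|G|\le C\big(r^{-2}|y|+r^{-1}|\dot y|+r^{-1}|F|\big).$$

Convolve with $D\Gamma_A$ and evaluate at the origin. By Poincaré's inequality,

$$\dot x(0)-\langle\dot x\rangle_{B_r}=\big(D\Gamma_A*\operatorname{div}(\chi_rF)\big)(0)+O\big(\operatorname{osc}(\dot x,B_r)+\langle|F|\rangle_{B_r}\big).$$

Subtract the same formula for $s$. Up to the permitted error,

$$\langle\dot x\rangle_{B_s}-\langle\dot x\rangle_{B_r}=\int(\chi_r-\chi_s)K_AF\,dt .$$

On the other hand, with $\tilde\chi_r=(1-|t|^d/r^d)_+$, Fubini's theorem gives

$$\int_s^r\langle k_AF\rangle_{B_\rho}\frac{d\rho}\rho=\int(\tilde\chi_r-\tilde\chi_s)K_AF\,dt .$$

The function $|\chi_r-\tilde\chi_r|\,|K_A|$ is supported in $\overline B_r$ and bounded by $Cr^{-d}$, and likewise for $s$. The two integrals therefore differ by a permitted error.

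*Proof of Lemma 6.1.* Choose $\varphi\in C_c^\infty(1,2)$ with $\int\varphi(\rho)\,d\rho/\rho=1$. Put $b_1=\varphi(|t|)b(\theta)$ and $w^i=\partial_\beta\Gamma_A^{ij}*(b_1)^j_\beta$. Then $w$ is smooth and odd, $\mathcal L_Aw=\operatorname{div}b_1$, and $\dot w(0)=\int K_Ab_1=V$. Thus $w=Vt+O(|t|^3)$ at the origin, while $D^mw=O(|t|^{1-d-m})$ at infinity. The integral

$$u(t)=\int_0^\infty\big[\rho\,w(t/\rho)-1_{\{\rho>1\}}Vt\big]\frac{d\rho}\rho$$

converges locally uniformly for $t\ne0$, with all derivatives in $t$ and in the parameters. Differentiation under the integral gives $\mathcal L_Au=\operatorname{div}b$. The function

$$v=u+Vt\log|t|=\int_0^\infty\big[\rho\,w(t/\rho)-1_{\{\rho>|t|\}}Vt\big]\frac{d\rho}\rho$$

is odd and homogeneous of degree one, as required.

*Proof of Lemma 6.2.* We have $|a|\le C\kappa$ and $|Da|\le C\kappa/\operatorname{dist}(t,\mathbb Z^d)$. Fix a center $t_0\in Q$ and put $p=|t_0|$. For $r\le2p$ the oscillation on $B_r(t_0)$ is at most $C\kappa r/p$. These radii, and the radii $r\ge1/4$, contribute at most $C\kappa$ to the Dini integral.

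Let $m(r)=\langle|a|^2\rangle_{B_r}^{1/2}$. For $2p\le r\le1/4$, the inclusion $B_r(t_0)\subset B_{r+p}$ gives

$$\frac{\operatorname{osc}(a,B_r(t_0))}r\le\Big(1+\frac pr\Big)^{d/2}\frac{m(r+p)}r\le\frac{m(r+p)}{r+p}+\frac{C\kappa p}{r^2}.$$

Hence $[a]\le\int_0^{1/2}m(r)\,dr/r+C\kappa$.

Write $s=\kappa\log(\kappa/r)$. If $s\ge1$, then $m(r)=0$. If $s\le0$, then $m(r)\le C\kappa(\kappa/r)^{d/2}$, and these radii contribute at most $C\kappa$. If $0<s<1$, then for $t\in B_r$,

$$|b(s(t),\theta)-b(s,\theta)|\le C\kappa\log(r/|t|),$$

so that $m(r)\le\kappa\langle|b(s,\cdot)|^2\rangle_S^{1/2}+C\kappa^2$. Since $ds=-\kappa\,dr/r$, integration gives the stated bound.
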